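# A Short Proof of the Incompleteness of Efficient Observational Defenses Against Model Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery is needed to show that watching a client's queries cannot stop model extraction? Karchmer (SaTML '23) showed that, under the subexponential Learning Parity with Noise (LPN) assumption, no efficient observational model extraction defense (OMED) for polynomial size decision trees is both complete and sound. That proof uses the Covert Learning algorithm of Canetti and Karchmer (TCC '21) as a black box.

We give a short, self-contained proof of this incompleteness theorem, under the same assumption and with a slightly better bound. Our client masks its queries with ordinary LPN samples, arranges for a few secretly chosen masks to cancel up to noise, and multiplies the corresponding labels. The analysis rests on one Fourier identity and one variance computation. The client is statistically far from benign, passes every efficient complete defense, and exactly recovers every tree up to a slowly growing depth. This suffices for the full incompleteness theorem, but it does not reprove the Covert Learning of all polynomial size trees. We also show, with no assumption, that all such trees can be extracted when the time or streaming memory of the defense is bounded in advance.

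## 1 Introduction

In a *model extraction attack*, a client uses the prediction interface of a machine learning model to build its own copy. An *observational* defense inspects the client's batch of queries and decides whether to release the labels. It is *complete* if it serves benign clients, and *sound* if it rejects other clients when they would extract the model. In this paper a benign client is one whose queries are independent and uniform.

For decision trees, such a defense looks promising. Trees are efficiently learnable from chosen queries, but are not known to be efficiently learnable from uniform examples. The main theorem of Karchmer [10] says that an efficient defense cannot enforce this distinction.

### 1.1 Our Contributions

The proof in [10] is a brief reduction to a substantial learning algorithm from [3]. We ask:

> Can the incompleteness theorem be proved directly from LPN?

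We give such a proof. The definitions appear in Sections 2 and 3.

**Theorem 1.1** (Incompleteness; cf. [10, Corollary 4.7]). *Assume subexponential LPN. If an efficient OMED for $\mathsf{DT}[\mathrm{poly}(n)]$ is $\delta$-complete with respect to the uniform distribution, then it is not $(1-\delta-\mathrm{negl}(n))$-sound. In particular, it is not $(1-100\delta/99-\mathrm{negl}(n))$-sound.*

We construct two attacks.

- The first proves Theorem 1.1. A single polynomial time client passes every efficient complete OMED and exactly recovers every tree of depth $d$, where $d=d(n)$ may tend to infinity slowly. These trees include all $d$-juntas, for which the best algorithms we know from uniform examples take time $n^{\Theta(d)}$ [11, 14].
- The second is a supplement and needs no assumption. It extracts all polynomial size trees from defenses whose running time, or whose memory in one pass over the batch, is a polynomial in $n$ fixed in advance.

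**What is not reproved.** On the way to the incompleteness theorem, [10, Theorems 4.5 and 4.6] state a stronger attack taken from [3]: one client that passes all efficient complete defenses and also extracts all polynomial size trees. Each of our attacks has one of these two properties, and we do not obtain both at once. Theorem 1.1 does not need both, because soundness is a promise about every model in the class.

### 1.2 Overview of the Proof, and the Relationship to Covert Learning

**The earlier route.** As described in [10, Section 1.3], the algorithm of [3] masks the queries of the Goldreich–Levin algorithm. The masks come from a variant of LPN with low-entropy secrets, whose hardness is a theorem of Yu and Zhang [15]. An unmasking step gives noisy access to the model, from which the large low-degree Fourier coefficients are located and a hypothesis is assembled. We know of no other published proof of Theorem 1.1.

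**The route taken here.** For a shallow tree, the only difficult task is to find the relevant variables. Split a point $y$ into $t$ random additive shares, with $t$ even, and multiply their labels. The product has mean $\sum_S\hat f(S)^t\chi_S(y)$. All the weights $\hat f(S)^t$ are nonnegative, so moving $y$ from $0$ to the $i$-th unit vector lowers the mean exactly when variable $i$ is relevant.

To hide the shares, we submit $n$ masked copies of each. One secretly marked copy of each share is masked so that the $t$ marked masks cancel, up to noise. There are $n^t$ ways to place the marks, so many that such a cancellation would occur among ordinary LPN samples anyway. Planting one is therefore undetectable.

This removes the Goldreich–Levin algorithm, the low-entropy variant of LPN, and the approximation of trees by sparse polynomials. Hoeffding's inequality is the only outside result that the proof of Theorem 1.1 uses.

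### 1.3 More Related Work

**Planted parity checks.** Our masks follow the pseudorandom codes of Christ and Gunn [4], who hide low-weight parity checks in LPN samples of polylogarithmic dimension under the same kind of assumption. This parameter regime goes back to [15]. We need only one check per table of queries, so the hiding argument is the leftover hash lemma for subset sums, as in Impagliazzo and Naor [8].

**Locally covert learning.** Holmgren and Jawale [7] replace the query pairs of Goldreich–Levin by tuples whose proper subtuples are uniform, and spread each tuple over servers that do not all collude. Our use of shares comes from their work. An earlier two-server algorithm for juntas is due to Ishai, Kushilevitz, Ostrovsky and Sahai [9]. Our contribution is to combine shares with planted checks, so that a single observer may see everything.

**Other undetectable attacks.** Ghazi, Manurangsi and Steinke [6] extract parities undetectably, even from servers that perturb their answers. They use the planted XOR assumption rather than subexponential LPN.

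### 1.4 Organization

Sections 2 and 3 give the assumption and the definitions. Section 4 proves Theorem 1.1. Section 5, which is independent of Section 4, gives the second attack.

## 2 Technical Preliminaries

We identify $\{0,1\}^n$ with $\mathbb F_2^n$, write $1_i$ for the $i$-th unit vector, and take $n$ sufficiently large. The symbol $\log$ denotes the base 2 logarithm. The size of a decision tree is its number of leaves, and $\mathsf{DT}[\sigma]$ is the class of functions $\mathbb F_2^n\to\{-1,1\}$ computed by trees of size at most $\sigma$.

### 2.1 Basic Fourier Analysis

Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\mathbb E_x[f(x)\chi_S(x)]$, so that $f=\sum_{S\subseteq[n]}\hat f(S)\chi_S$ (see [12]). Variable $i$ is *relevant* if $f$ depends on it. Equivalently, $\hat f(S)\ne0$ for some $S\ni i$.

**Fact 2.1.** *A tree of depth at most $d$ has fewer than $2^d$ relevant variables. Its Fourier coefficients are integer multiples of $2^{-d}$, and they vanish for $|S|>d$.*

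*Proof.* The tree has fewer than $2^d$ internal nodes. It is a signed sum of leaf indicators, each a product of at most $d$ factors $(1\pm\chi_{\{i\}})/2$. □

### 2.2 Learning Parity with Noise

Fix a constant noise rate $\mu\in(0,1/2)$ and let $\rho=1-2\mu$. A *noise vector* $e$ has independent Bernoulli($\mu$) coordinates, so $\mathbb E[\chi_S(e)]=\rho^{|S|}$. An *LPN sample* for a secret $a\in\mathbb F_2^k$ is a pair $(s,\langle a,s\rangle+e)$, where $s\in\mathbb F_2^k$ is uniform and $e$ is Bernoulli($\mu$).

**Assumption 2.2** (Subexponential LPN, as in [10, Section 4.3]). *There is a function $h(k)=\omega(\sqrt k)$ such that, for all large $k$, no inverter with time and samples at most $2^{h(k)}$ recovers a uniform secret $a\in\mathbb F_2^k$ with probability above $2^{-h(k)}$.*

Inverters and distinguishers may be non-uniform, so that a reduction can hold a description of the model (but see Remark 4.6). A distribution is *pseudorandom* if every $\mathrm{poly}(n)$ size circuit has negligible advantage in distinguishing it from uniform.

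## 3 The Observational Model Extraction Defense

We recall the definitions of [10, Section 3], for the uniform distribution.

A *client* is a probabilistic polynomial time algorithm. It samples a batch of queries $x_1,\dots,x_m$, and computes a hypothesis from the labels $f(x_1),\dots,f(x_m)$. Like the client in [10, Theorem 4.2], it remembers its own coins. It is *benign* if its queries are independent and uniform, and *adverse* otherwise. The event "extracted" means that the hypothesis has error below $\varepsilon$ on uniform inputs. In Section 4 the hypothesis equals $f$, so the choice of $\varepsilon>0$ and of the test distribution is immaterial there.

An *OMED* is a probabilistic algorithm $\mathcal M$ that receives the labelled batch and accepts or rejects. We call it *efficient* if its time is polynomial in $n$ and $m$. This includes every $\mathrm{poly}(n)$-OMED in the sense of [10, Definition 3.1].

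**Definition 3.1** (Completeness). *$\mathcal M$ is $\delta$-complete if, for every model in the class, it accepts every benign client with probability at least $1-\delta$.*

**Definition 3.2** (Soundness). *$\mathcal M$ is $\gamma$-sound if $\Pr[\mathrm{accept}\mid\mathrm{extracted}]<\gamma$ for every adverse client, every model in the class, and every $\varepsilon>0$.*

**A vacuous witness, which we do not use.** Taken literally, these definitions make Theorem 1.1 true with no assumption. Let $f\equiv1$, and let the client make one uniform nonzero query and output the constant $1$. It is adverse, it always extracts, and it is accepted with probability at least $1-\delta-2^{-n}$. This says nothing about model extraction, since the client is almost benign and knows the model beforehand. The client of Section 4 is at statistical distance $1-o(1)$ from benign, and knows only a bound on the depth.

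## 4 An Attack on Efficient OMEDs from Cancelling Masks

Given a depth bound $d=d(n)$, set

$$\ell=\lfloor\log n\rfloor,\qquad t=2\lceil \ell/d\rceil,\qquad k=t\ell/2 .$$

Call $d$ *admissible* if $1\le d\le\sqrt\ell$ and $h(k)=\omega(\log n)$. The first condition gives

$$dt\le4\ell,\qquad \ell^{3/2}\le \ell^2/d\le k\le\ell^2,\qquad n^t\ge2^{2k}. \tag{1}$$

Every constant is admissible, and so is every $d$ that grows slowly enough. Indeed, $w=\inf_{j\ge\ell}h(j)/\sqrt j$ tends to infinity, and $d\le\min(w,\sqrt\ell)$ implies $h(k)\ge w\ell/\sqrt d\ge\sqrt w\,\ell$. Fix an admissible $d$ for the rest of the section.

### 4.1 The Client

The client first draws a uniform matrix $A\in\mathbb F_2^{n\times k}$. A *table for* $y\in\mathbb F_2^n$ is a $t\times n$ array of queries, sampled as follows.

1. Draw *shares* $z_1,\dots,z_t\in\mathbb F_2^n$ uniformly subject to $\sum_u z_u=y$.
2. Draw independent uniform *marks* $v_1,\dots,v_t\in[n]$.
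3. Draw *seeds* $s_{u,v}\in\mathbb F_2^k$, for $u\in[t]$ and $v\in[n]$, uniformly subject to $\sum_u s_{u,v_u}=0$.
4. With independent noise vectors $e_{u,v}\in\mathbb F_2^n$, form the queries
$$x_{u,v}=z_u+As_{u,v}+e_{u,v}.$$

The *value* of the table is $\prod_{u=1}^t f(x_{u,v_u})$, the product of its marked labels.

Let $\theta=(\rho/2)^{dt}$ and $R=\lceil n/\theta^2\rceil$. The batch consists of $R$ tables for each $y\in\{0,1_1,\dots,1_n\}$, all independent given $A$, followed by $R$ independent uniform queries. By (1), $1/\theta\le n^{4\log(2/\rho)}$. The batch therefore has polynomial size, with an exponent that does not depend on $d$.

### 4.2 Learning

**Lemma 4.1.** *For every fixed $A$, the value of a table for $y$ has mean*
$$F(y)=\sum_{S\subseteq[n]}\big(\rho^{|S|}\hat f(S)\big)^t\chi_S(y).$$

*Proof.* Condition on the marks and seeds, and let $z'_u=z_u+As_{u,v_u}$. The marked seeds sum to zero, so $z'_1,\dots,z'_t$ are again uniform subject to having sum $y$. Expand each factor $f(z'_u+e_{u,v_u})$ and average over the noise. The mean becomes

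$$\sum_{S_1,\dots,S_t}\Big(\prod_u\rho^{|S_u|}\hat f(S_u)\Big)\,\mathbb E\Big[\prod_u\chi_{S_u}(z'_u)\Big].$$

Substitute $z'_t=y+z'_1+\dots+z'_{t-1}$. The last expectation equals $\chi_{S_t}(y)\prod_{u<t}\mathbb E[\chi_{S_u}(z'_u)\chi_{S_t}(z'_u)]$. This is $\chi_{S_t}(y)$ if all the sets coincide, and $0$ otherwise. □

**Lemma 4.2.** *If $f$ is a tree of depth at most $d$, the client can recover $f$ exactly in polynomial time, except with probability $2^{-\Omega(n)}$.*

*Proof.* By Lemma 4.1,
$$F(0)-F(1_i)=2\sum_{S\ni i}\big(\rho^{|S|}\hat f(S)\big)^t .$$
Every term is nonnegative because $t$ is even. By Fact 2.1, every nonzero term is at least $\theta$. So the difference is at least $2\theta$ if $i$ is relevant, and is $0$ otherwise.

By Hoeffding's inequality, an average of $R$ independent $\pm1$ variables is within $\theta/4$ of its mean except with probability $2e^{-n/32}$. The client estimates each $F(y)$ by averaging table values, and lets $J$ be the set of $i$ whose estimated difference exceeds $\theta$. If all $n+1$ estimates are accurate, then $J$ is the set of relevant variables and $|J|<2^d$. The client gives up if $|J|\ge2^d$.

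There are at most $(|J|+1)^d\le2^{d^2}\le n$ sets $S\subseteq J$ with $|S|\le d$. The client estimates each such $\hat f(S)$ from the $R$ uniform queries and rounds to the nearest multiple of $2^{-d}$. Since $\theta\le2^{-d}$, an estimate within $\theta/4$ rounds to the true coefficient. All other coefficients vanish. A union bound over at most $2n+1$ estimates finishes the proof. □

### 4.3 Privacy

We first show that the planted relation among the seeds is statistically hidden.

**Lemma 4.3.** *The seed array of a table is within statistical distance $2^{-k/2}$ of uniform.*

*Proof.* For $\mathbf v\in[n]^t$, let $I_{\mathbf v}(s)$ be the indicator of $\sum_u s_{u,v_u}=0$. With respect to the uniform distribution, the seed array has density
$$Z(s)=2^kn^{-t}\sum_{\mathbf v}I_{\mathbf v}(s).$$
Two distinct tuples $\mathbf v$ give distinct nonzero linear forms in the seeds, and over $\mathbb F_2$ two such forms are linearly independent. So for uniform $s$, the $I_{\mathbf v}$ are pairwise independent with mean $2^{-k}$. Hence $\mathbb E Z=1$ and, by (1), $\operatorname{Var}Z\le2^k/n^t\le2^{-k}$. The statistical distance is $\frac12\mathbb E|Z-1|\le\sqrt{\operatorname{Var}Z}$. □

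The next lemma is the standard search-to-decision reduction for LPN [2, 13]. We include the proof to check the parameters.

**Lemma 4.4.** *Let $q=\mathrm{poly}(n)$. For uniform $A$, independent uniform seeds $s_i$, and independent noise vectors $e_i$, the sequence $(As_i+e_i)_{i\le q}$ is pseudorandom.*

*Proof.* Suppose not, and replace the $n$ coordinates of these vectors by uniform bits one coordinate at a time. Given the seeds, all coordinates other than the one being replaced can be simulated. So for infinitely many $n$, some polynomial size circuit $D$ has advantage $\alpha\ge1/\mathrm{poly}(n)$ in distinguishing $q$ LPN samples with a uniform secret from $q$ uniform pairs.

We use $D$ to find bit $j$ of an unknown secret $a$. Take $q$ fresh samples $(s,b)$. In each, overwrite bit $j$ of $s$ with a fresh random bit to get $s'$. Draw one uniform $r\in\mathbb F_2^k$ and run $D$ on the pairs $(s',b+\langle r,s'\rangle)$.

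If $a_j=0$, these are LPN samples for the uniform secret $a+r$. If $a_j=1$, they are uniform, because each $b$ is masked by the discarded bit. Thus $O(n/\alpha^2)$ independent trials, compared with as many trials on uniform input, determine $a_j$ except with probability $2^{-n}$.

Doing this for every $j$ recovers $a$ with probability $1-o(1)$, using $\mathrm{poly}(n)$ time and samples. Since $2^{h(k)}=n^{\omega(1)}$ and $k\to\infty$, this contradicts Assumption 2.2. □

### 4.4 The Attack and the Incompleteness Theorem

**Theorem 4.5.** *Under Assumption 2.2, the client of Section 4.1 has the following properties.*

1. *(Undetected extraction) For every efficient $\delta$-complete OMED and every tree $f$ of depth at most $d$,*
$$\Pr[\mathrm{accept}\ \wedge\ \text{the client outputs }f]\ge1-\delta-\mathrm{negl}(n).$$
2. *(Adversity) Its batch is at statistical distance $1-2^{-\Omega(n^2)}$ from uniform.*

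*Proof.* For the first property, note that the marks affect the queries only through the seeds. Replace all seed arrays by uniform ones. By Lemma 4.3 this changes the distribution of the batch by at most $(n+1)R\,2^{-k/2}$, which is negligible by (1). Next, use Lemma 4.4 to replace all masks $As_{u,v}+e_{u,v}$ by independent uniform strings. The shares are independent of the masks, so the batch is now uniform. Hence the original batch is pseudorandom.

Labelling a batch by $f$ and running the OMED is a polynomial size test. By completeness it accepts a uniform batch with probability at least $1-\delta$. It therefore accepts the client's batch with probability at least $1-\delta-\mathrm{negl}(n)$. Now subtract the failure probability in Lemma 4.2.

For the second property, fix $\nu\in(\mu,1/2)$ and consider the $n\times n$ matrix with columns $x_{1,1},\dots,x_{1,n}$ from one table. It is a matrix of rank at most $k+1$ plus Bernoulli($\mu$) noise. By Hoeffding's inequality, except with probability $2^{-\Omega(n^2)}$ it is within Hamming distance $\nu n^2$ of a matrix of rank at most $k+1$. There are at most $2^{2n(k+1)}=2^{o(n^2)}$ such matrices. By Hoeffding's inequality and a union bound, a uniform matrix is that close to one of them with probability $2^{-\Omega(n^2)}$. □

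*Proof of Theorem 1.1.* The client of Theorem 4.5 is adverse. A tree of depth at most $d$ has at most $2^d\le n$ leaves, so it lies in $\mathsf{DT}[\mathrm{poly}(n)]$. For every such tree and every $\varepsilon>0$,

$$\Pr[\mathrm{accept}\mid\mathrm{extracted}]\ \ge\ \Pr[\mathrm{accept}\wedge\mathrm{extracted}]\ \ge\ 1-\delta-\mathrm{negl}(n)\ \ge\ 1-\tfrac{100\delta}{99}-\mathrm{negl}(n).$$

This violates Definition 3.2 for both stated parameters. □

**Remark 4.6.** For Theorem 1.1, hardness against uniform inverters is enough. Take $d$ constant and $f$ the parity of the first $d$ variables. The inverter then lacks only the value of $n$ and the index of the hybrid in Lemma 4.4. Both are at most $2^{O(\sqrt k)}$, so guessing them leaves success probability $2^{-O(\sqrt k)}>2^{-h(k)}$.

## 5 Extension to All Trees for Defenses with Fixed Resources

When the resources of the defense are fixed before the client is chosen, uniform decoys can take the place of cryptography. Call an OMED *$T$-bounded* if, on batches of every length, it does one of the following:

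- (a) It runs in time $T(n)$, with random access to the batch.
- (b) It reads the whole batch once, in order, keeping at most $T(n)$ bits between examples. Its running time is unrestricted.

Case (a) is the literal reading of [10, Definition 3.1]. Such a defense cannot read a long batch, which is why we also treat case (b).

We use an ordinary learning algorithm, which has no privacy guarantee.

**Theorem 5.1** (Feldman [5]). *DNF formulas with $\sigma$ terms can be learned under the uniform distribution from nonadaptive membership queries, to error below $\varepsilon$ and with failure probability at most $\beta$, in time $\mathrm{poly}(n,\sigma,1/\varepsilon,1/\beta)$.*

This applies to $\mathsf{DT}[\sigma]$, since a tree is a DNF with at most one term per leaf.

**Theorem 5.2.** *Let $T$, $\sigma$, $1/\varepsilon$ and $1/\gamma$ be polynomials in $n$. There is an adverse client such that, for every $T$-bounded $\delta$-complete OMED and every $f\in\mathsf{DT}[\sigma]$,*
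$$\Pr[\mathrm{accept}\wedge\mathrm{extracted}]\ge1-\delta-\gamma .$$

Taking $\gamma=1/100$ gives the inequality of [10, Theorem 4.6], except that our client depends on $T$. The proof is a standard rectangle and entropy argument from communication complexity (cf. [1]).

*Proof.* The client draws a uniform $r\in\mathbb F_2^n$. It runs the learner of Theorem 5.1, with $\beta=\gamma/2$, on the tree $x\mapsto f(x+r)$, and shifts the hypothesis back by $r$. This requires the labels of points $x_1,\dots,x_q$, each individually uniform. We list one point twice, which makes the client adverse. The batch has $q$ blocks of $N$ queries. Block $j$ holds $x_j$ at an independent uniform position, and fresh uniform strings elsewhere.

Fix $f$ and the coins of the OMED. Its *record* $\pi$ is its decision together with, in case (a), the input symbols it reads, and in case (b), its memory after each block. There are at most $2^C$ records, where $C=\mathrm{poly}(n)$ does not depend on $N$. In both cases, the batches with a given record form a product set $B_1\times\dots\times B_q$ over the blocks.

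Let $p(\pi)$ and $p'(\pi)$ be the probabilities of $\pi$ under a uniform batch and under the client's batch. Fix $\pi$ with $p(\pi)>0$. Let $a_j$ be the density, with respect to uniform, of a random entry of a uniform member of $B_j$.

The set $B_j$ has uniform measure at least $p(\pi)$. By subadditivity and concavity of entropy, $a_j$ has relative entropy at most $\ln(1/p(\pi))/N$ from uniform. Since $x_j$ is uniform, Pinsker's inequality gives
$$\mathbb E\big[(1-a_j(x_j))_+\big]\le\sqrt{\ln(1/p(\pi))/(2N)}.$$

Given $x_1,\dots,x_q$, the blocks are independent. Block $j$ lies in $B_j$ with probability $a_j(x_j)$ times the measure of $B_j$. Therefore
$$p'(\pi)=p(\pi)\,\mathbb E\Big[\prod_j a_j(x_j)\Big]\ge p(\pi)\Big(1-\sum_j\mathbb E\big[(1-a_j(x_j))_+\big]\Big).$$

Sum over $\pi$ and apply Jensen's inequality. The statistical distance $\sum_\pi(p(\pi)-p'(\pi))_+$ is at most $q\sqrt{C/N}$, which is at most $\gamma/2$ for $N=\lceil4q^2C/\gamma^2\rceil$. Averaging over the coins of the OMED, the client is accepted with probability at least $1-\delta-\gamma/2$. The learner fails with probability at most $\gamma/2$. □

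## 6 Conclusion

The incompleteness theorem of [10] follows from two facts. Products of labels over additive shares reveal the relevant variables of a shallow tree, and a planted cancellation among short LPN seeds is statistically hidden.

We suggest two directions for future work. The first is an equally direct attack on trees of logarithmic depth that passes all efficient defenses. Retuning Section 4 will not give one. Hiding requires $t\to\infty$, while the inner product function on about $\log n$ variables has $|F(y)|\le n^{-\Omega(t)}$ for all $y$. The second is to find a definition of soundness that excludes the vacuous witness of Section 3 and still supports the route to provable security proposed in [10].
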